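# Sharp Conditions for the Stability and Similarity of HITS on Product Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Donato, Leonardi and Tsaparas proved that on product graphs the HITS algorithm is stable and similar to INDEGREE, provided that the expected adjacency matrix has norm $\sigma=\omega(\sqrt n)$ and a second density condition holds. We replace these assumptions by a sharp threshold that is valid at every density. Under a third-moment condition, the two algorithms agree when the expected maximum degree is at most $(1-c)\sigma^2$, and their outputs are asymptotically orthogonal when it is at least $(1+c)\sigma^2$. The moment condition is necessary, apart from degenerate latent vectors. We also determine exactly the product graphs on which stability and similarity survive small relative changes of the latent values. As applications, we locate the threshold in the Erdős–Rényi model and answer a question of Donato et al. on power laws with exponent below 3.

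## 1 Introduction

Link Analysis Ranking algorithms infer the authority of the nodes of a network from its links. Kleinberg's HITS algorithm [16] does so through a singular vector of the adjacency matrix, while INDEGREE just counts incoming links. Borodin et al. [5] formalized two questions about such algorithms: whether a few links can change the output (*stability*), and whether two algorithms return nearly the same output (*similarity*).

Donato, Leonardi and Tsaparas [10] studied both questions in the *product model* of Azar et al. [1], where the link $i\to j$ appears with probability $h_ia_j$. Write $\sigma=\|h\|_2\|a\|_2$. Their main theorem states that HITS and INDEGREE are similar if $\sigma^2=\omega(n)$ and $\|h\|_1\|a\|_2=\omega(\sqrt n\ln n)$. They asked whether these assumptions can be weakened, and what happens for power laws with exponent less than 3.

**Our contribution.** We show that $\sigma^2$ should be compared with the expected maximum degree $D$ and with

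$$B=\|a\|_1\frac{\|h\|_3^3}{\|h\|_2^2}+\|h\|_1\frac{\|a\|_3^3}{\|a\|_2^2}.$$

Suppose that $B=o(\sigma^2)$. If $D\le(1-c)\sigma^2$, then HITS is similar to INDEGREE, and is stable even under changes of $o(\sigma^2)$ links. If $D\ge(1+c)\sigma^2$, then the two outputs are asymptotically as far apart as possible (Theorem 1). Since $D\le n$ and $B\le2n$, this contains the theorem of [10] and shows that its second assumption is not needed.

We then prove two converses. If $D\to\infty$ and each latent vector takes at least three essentially different values, then similarity forces $B=o(\sigma^2)$ (Theorem 2). With no assumption on the latent vectors, we characterize the classes on which stability and similarity are *robust* to small relative changes of these vectors (Theorem 3). They are the classes below the threshold of Theorem 1, together with two explicit families dominated by a single node.

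## 2 Related Work

### 2.1 Theoretical study of ranking algorithms

On unrestricted graphs, HITS is neither stable nor similar to INDEGREE [5]. Ng, Zheng and Jordan [19] related its stability to the eigengap. The positive results of [1, 10] compare $\sigma$ with an $O(\sqrt n)$ bound on the norm of the centered adjacency matrix.

Later norm estimates improve this argument. If $m$ is the largest expected degree, the results of Bandeira and van Handel [2] bound the norm by $O(\sqrt{m+\ln n})$, and so give similarity when $\sigma^2=\omega(m+\ln n)$. Refinements for sparse matrices appear in [3, 11]. That condition does not identify the threshold, and it gives no converse.

### 2.2 Spectra of product graphs

For undirected Erdős–Rényi graphs with maximum degree $\Delta$, Krivelevich and Sudakov [17] proved that the top eigenvalue is $(1+o(1))\max\{np,\sqrt\Delta\}$. The closest work for general weights is that of Chung, Lu and Vu [8], also for undirected graphs. They showed that the top eigenvalue is asymptotic to $\sigma$ if $\sigma>\sqrt m\ln n$, and to $\sqrt m$ if $\sqrt m>\sigma\ln^2n$. They also showed that it need not be asymptotic to the larger of the two in general. For directed graphs, Theorem 1 gives the Krivelevich–Sudakov formula, with no logarithmic gap, whenever $B=o(\sigma^2)$.

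Dionigi et al. [9] proved that the principal eigenvector aligns with the expected degrees when these are mutually comparable and at least polylogarithmic. Buc-d'Alché and Knowles [7] proved localization results when the size-biased mean degree is at most polylogarithmic. Martin, Zhang and Newman [18] described a localization transition caused by one planted vertex whose degree is about the square of the mean. Hazra and Passuello [15] studied the bulk spectrum and outlying eigenvalues of the directed model.

Our norm estimate borrows the passage from edge counts to eigenvalues through level sets, due to Kahn and Szemerédi [13] (see also [12]), and the extraction of stars used in [8, 17]. The new ingredient is a weighted count of subgraphs of minimum degree two, in which $n$ does not appear.

## 3 The theoretical framework

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\hat x=x/\|x\|$. The symbols $x_I$ and $W_{I,J}$ denote restrictions. Inequalities and absolute values of vectors are entrywise. Limits are taken as $n\to\infty$, the symbols $o_P,O_P$ refer to bounds in probability, and $c$ denotes a positive constant.

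On a graph with adjacency matrix $W$, HITS returns a nonnegative unit principal right singular vector $v$. INDEGREE returns $\hat d$, where $d=W^T\mathbf 1$. On unit vectors the distance $d_2$ of [5] is the Euclidean distance [10, Lemma 1]. The notions of $(L_2,d_2)$-similarity and stability with high probability from [10] therefore read as follows.

**Definition 1** *On a class of random graphs, HITS and INDEGREE are* similar *if $\|v-\hat d\|=o_P(1)$. HITS is* stable *if, for every fixed $k$, the largest distance by which $v$ can be moved by adding or removing at most $k$ links is $o_P(1)$.*

We call the algorithms *orthogonal* if $v^T\hat d=o_P(1)$. Their distance then tends to the maximum possible value $\sqrt2$.

## 4 Stability and similarity on the class of product graphs

Let $h,a\in[0,1]^n$ be nonzero vectors, which may depend on $n$. In the class $\mathcal G_n^p(h,a)$ the entries $W_{ij}$ are independent Bernoulli variables with means $p_{ij}=h_ia_j$. Thus
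$$W=\sigma\hat h\hat a^T+R,\qquad \mathbb ER=0.$$
We regard the graph as bipartite, with rows as *hubs* and columns as *authorities*. We label the two sides so that $h_1$ and $a_1$ are the largest entries.

Put $H=\|h\|_1$, $A=\|a\|_1$ and $N=HA$. The expected out-degrees are $\mu_i=Ah_i$, and the expected in-degrees are $\nu_j=Ha_j$. Their size-biased means are $\bar\mu=\|\mu\|^2/N$ and $\bar\nu=\|\nu\|^2/N$. Let $\Delta$ be the largest in- or out-degree, let $D=\mathbb E\Delta$, and let $D^+$ be the expectation of the largest out-degree. Then $\|W\|\ge\sqrt\Delta$, and

$$B=\sum_i\hat h_i^2\mu_i+\sum_j\hat a_j^2\nu_j\ \ge\ \bar\mu+\bar\nu,\qquad \bar\mu\bar\nu=\sigma^2,\qquad \mu_i,\nu_j\le D\le N. \tag{1}$$

The first inequality is Cauchy–Schwarz. With $\kappa=\|h\|^2/H$ and $\kappa'=\|a\|^2/A$, the variances of the in- and out-degrees are
$$\tau_j=\nu_j(1-\kappa a_j),\qquad \tau_i'=\mu_i(1-\kappa'h_i).$$

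### 4.1 Mathematical Tools

**Perturbation theory:** We use the following form of a standard argument.

**Lemma 1** *Let $W=\theta xy^T+Z$ be an adjacency matrix, where $x,y$ are nonnegative unit vectors and $\|Zy\|+\|Z^Tx\|=o(\theta)$.*

*(a) We have $\theta-o(\theta)\le\|W\|\le\max\{\theta,\|Z\|\}+o(\theta)$.*

*(b) If $\|Z\|\le(1-c)\theta$, then $\|v-y\|=o(1)$. This remains true after any $o(\theta^2)$ links are changed.*

*(c) If $\|W\|\ge(1+c)\theta$, then $v^Ty=o(1)$.*

PROOF: The matrix $W_0=\theta xy^T+(I-xx^T)Z(I-yy^T)$ satisfies $\|W-W_0\|=o(\theta)$ and $W_0y=\theta x$. With $t=(v^Ty)^2$, we have $\|W_0v\|^2\le t\theta^2+(1-t)\|Z\|^2$. This gives (a), and it forces $t\to1$ in (b). Changing $k$ links changes $Z$ by at most $\sqrt k$ in norm, which proves the rest of (b).

For (c), let $u=Wv/\|W\|$. Then $\|W\|v^Ty=\theta u^Tx+o(\theta)$ and $\|W\|u^Tx=\theta v^Ty+o(\theta)$. Adding these gives $(\|W\|-\theta)(v^Ty+u^Tx)=o(\theta)$. □

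**The maximum degree:** The next lemma lets us replace $\Delta$ by $D$.

**Lemma 2** *We have $\operatorname{Var}\Delta\le D$, and hence $\sqrt\Delta=\sqrt D+O_P(1)$. If another class has $p'_{ij}\ge tp_{ij}$ for all $i,j$, where $t\le1$, then $D'\ge tD$. The same comparison holds for $D^+$.*

PROOF: Deleting a link lowers $\Delta$ by at most one, and at most $\Delta$ links have this effect. The Efron–Stein inequality [4, Theorem 3.1] gives the variance bound. For the comparison, keep each link independently with probability $t$. A vertex of maximum degree keeps a fraction $t$ of its links in expectation, and the second class stochastically dominates the resulting graph. □

**Quadratic forms:** Let
$$Q=\mathbb E[W^TW]=\sigma^2\hat a\hat a^T+\operatorname{diag}(\tau),\qquad Q'=\mathbb E[WW^T]=\sigma^2\hat h\hat h^T+\operatorname{diag}(\tau').$$

**Lemma 3** *For deterministic unit vectors $x,y$, both $x^T(W^TW-Q)y$ and $x^T(WW^T-Q')y$ are $O_P(\sigma+\sqrt D)$.*

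PROOF: By symmetry and polarization, it suffices to consider
$$\|Wy\|^2=\sigma^2(\hat a^Ty)^2+2\sigma(\hat a^Ty)\,\hat h^TRy+\sum_i(Ry)_i^2.$$
The middle term has variance at most $4\sigma^2$. The summands of the last term are independent. With $s_i=\sum_jp_{ij}y_j^2\le1$, we have $\mathbb E(Ry)_i^4\le3s_i^2+s_i\le4s_i$. So the last term has variance at most $4\sum_j\nu_jy_j^2\le4D$. □

**Symmetrization and contraction:** Let $X_i$ be independent bounded random vectors, let $\xi_i$ be independent uniform signs, and let $y$ range over a bounded set. The symmetrization and contraction inequalities [4, Chapter 11] give

$$\mathbb E\sup_y\sum_i|X_i^Ty|\le\sup_y\sum_i\mathbb E|X_i^Ty|+2\,\mathbb E\sup_y\sum_i\xi_iX_i^Ty. \tag{2}$$

**Norms of light submatrices:** Our main technical lemma says that a subgraph carrying little latent weight has norm no larger than that of the largest star, up to lower order terms. It is proved in Appendix A.

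**Lemma 4** *Suppose that $p_{ij}=Lx_iy_j$, where $x,y\ge0$ have norm at most $1$ and $L\to\infty$. Suppose also that $D\le L^2$ and $\bar\mu+\bar\nu=o(L^2)$. Then, for every sequence $\delta\to0$,*
$$\max\{\|W_{I,J}\|:\ \|x_I\|\le\delta,\ \|y_J\|\le\delta\}\le\sqrt\Delta+o_P(L).$$

### 4.2 The norm of the rounding matrix

**Assumption 1** *The latent vectors satisfy $B=o(\sigma^2)$.*

This is an averaged condition, which permits individual degrees of order $\sigma^2$ and beyond. By (1), it implies $\sigma\to\infty$ and $\bar\nu\ge\sigma^2/B\to\infty$. It also makes the latent vectors approximate singular vectors, because

$$\mathbb E\|R\hat a\|^2+\mathbb E\|R^T\hat h\|^2\le B. \tag{3}$$

**Lemma 5** *Let $L=\max\{\sigma,\sqrt D\}$. Subject to Assumption 1, $\|R\|\le\sqrt D+o_P(L)$.*

PROOF: We first treat vectors dominated by the latent vectors. Let
$$Y=\sup_{|x|\le\hat h,\ |y|\le\hat a}x^TRy,\qquad X=\sup_{|y|\le\hat a}\|Ry\|,\qquad X'=\sup_{|x|\le\hat h}\|R^Tx\|.$$
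We estimate $Y$ as in Gittens and Tropp [14]. Apply (2) to the rows of $R$, multiplied by the numbers $\hat h_i$. Together with Cauchy–Schwarz, this gives
$$\mathbb EY\le\sum_i\hat h_i\Big(\sum_jp_{ij}\hat a_j^2\Big)^{1/2}+2\sum_j\hat a_j\Big(\sum_ip_{ij}\hat h_i^2\Big)^{1/2}\le3\sqrt B.$$

If $|y|\le\hat a$, then nonnegativity of $W$ gives $|Ry|\le W\hat a+\sigma\hat h\le2\sigma\hat h+|R\hat a|$. Taking the inner product with $|Ry|$ yields $X^2\le2\sigma Y+\|R\hat a\|X$. Hence $X^2\le4\sigma Y+\|R\hat a\|^2=o_P(\sigma^2)$. The same holds for $X'$. Choose a deterministic $K\to\infty$ so slowly that $K(X+X')=o_P(\sigma)$.

Now let $u,w$ be any unit vectors. Put $I=\{i:|u_i|>K\hat h_i\}$ and $J=\{j:|w_j|>K\hat a_j\}$. Then $\|\hat h_I\|,\|\hat a_J\|\le1/K$, and
$$u^TRw=u_I^TRw_J+u_I^TRw_{J^c}+u_{I^c}^TRw\le\|W_{I,J}\|+\sigma/K^2+KX+KX'.$$
Apply Lemma 4 with $x=\hat h$, $y=(\sigma/L)\hat a$ and $\delta=1/K$, and then Lemma 2. □

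### 4.3 The threshold for similarity

Since $\mathbb E\|d-\nu\|^2\le N=\|\nu\|^2/\bar\nu$, INDEGREE recovers the latent authority vector under a weak condition:

$$\bar\nu\to\infty\quad\Longrightarrow\quad\|\hat d-\hat a\|=o_P(1). \tag{4}$$

**Theorem 1** *Subject to Assumption 1, $\|W\|=(1+o_P(1))\max\{\sigma,\sqrt D\}$. Moreover, for every constant $c>0$:*

*(a) If $D\le(1-c)\sigma^2$, then HITS is stable and similar to INDEGREE. Both outputs are within $o_P(1)$ of $\hat a$, and the output of HITS remains so after arbitrary changes to $o(\sigma^2)$ links.*

*(b) If $D\ge(1+c)\sigma^2$, then HITS and INDEGREE are orthogonal.*

PROOF: By (3), Lemma 1 applies with probability $1-o(1)$ to $W=\sigma\hat h\hat a^T+R$. Lemma 5 bounds $\|R\|$, and Lemma 2 gives $\|W\|\ge\sqrt D-O_P(1)$. The three assertions now follow from the three parts of Lemma 1, together with (4). □

If the largest expected degree is $\omega(\ln n)$, Chernoff bounds show that $D$ is asymptotic to it. The threshold is then $\max\{Ah_1,Ha_1\}=\|h\|^2\|a\|^2$.

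### 4.4 Graphs with a dominant node

The two algorithms can also agree because one node controls both of them.

**Lemma 6** *Suppose that $\hat a_1\to1$ and $\bar\nu\to\infty$. If $D^+\le(1-c)\nu_1$, then HITS is stable and similar to INDEGREE. If $D^+\ge(1+c)\nu_1$, then the algorithms are orthogonal.*

PROOF: We have $\nu_1\ge\bar\nu\to\infty$ and $N=\|\nu\|^2/\bar\nu=o(\nu_1^2)$. Therefore

$$\mathbb E\|d-\nu_1e_1\|=o(\nu_1). \tag{5}$$

Also $\sigma^2=(1+o(1))\|h\|^2a_1^2=O(\nu_1)$, so $\bar\mu=\sigma^2/\bar\nu=o(\nu_1)$.

Write $W=\sqrt{d_1}\,xe_1^T+Z$, where $x$ is the normalized first column. Then $Z$ is the product graph obtained by replacing $a_1$ by zero, and $Ze_1=0$. We mark its parameters by the subscript $Z$. In particular, $\sigma_Z=o(\sigma)$. For $j>1$, the entry $(Z^TWe_1)_j$ is a sum of independent indicators with total mean $\|h\|^2a_1a_j$. Hence
$$\mathbb E\|Z^TWe_1\|^2\le\sigma^2\sigma_Z^2+\nu_1\bar\mu=o(\nu_1^2).$$
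So Lemma 1 applies with $\theta=\sqrt{d_1}$ and $y=e_1$. If $D^+\ge(1+c)\nu_1$, then Lemma 2, Lemma 1(c) and (5) give orthogonality.

Suppose that $D^+\le(1-c)\nu_1$. By (5), $D_Z\le(1-c+o(1))\nu_1$. If $\sigma_Z=0$, then $Z=0$. Otherwise $\bar\mu_Z\le\bar\mu$ and $\bar\nu_Z\le\max_{j>1}\nu_j$ are both $o(\nu_1)$. Take $L=\sqrt{\nu_1}$, and scale both latent vectors of $Z$ to have norm $\delta=\sqrt{\sigma_Z/L}\to0$. Lemma 4 then applies to the whole of $Z$, and with Lemma 2 it gives $\|Z\|\le\sqrt{D_Z}+o_P(L)$. Lemma 1(b) and (5) finish the proof. □

**Lemma 7** *If $h_1/H\to1$ and $N\to\infty$, then HITS is stable and similar to INDEGREE.*

PROOF: The first row of $W$ has $\theta^2=(1+o_P(1))N$ links. The matrix $Z$ formed by the other rows has $o_P(N)$ links, so $\|Z\|=o_P(\theta)$. By Lemma 1(b), HITS is stable and close to the normalized first row. INDEGREE is close to the same vector, since $H=O(1)$ and
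$$\mathbb E\|Z^T\mathbf 1\|^2\le(H-h_1)^2\|a\|^2+(H-h_1)A=o(N).\qquad\square$$

## 5 Necessary conditions

In this section $\lambda=\|W\|$. Since $0\preceq W^TW\preceq\lambda^2I$, every vector $w$ satisfies

$$\|W^TWw-\lambda^2w\|\le\lambda^2\|w-v\|. \tag{6}$$

For $q\in\{1,2\}$, a *$q$-sample* of a nonnegative vector $x$ is an entry $x_j$ chosen with probability proportional to $x_j^q$.

**Definition 2** *A latent vector is* diverse *if there is a constant $c>0$ such that, for all large $n$, three independent 2-samples differ pairwise by factors of at least $1+c$ with probability at least $c$.*

We will also use the condition

$$\tau_j\ge c\nu_j\quad\text{and}\quad\tau'_i\ge c\mu_i\qquad\text{for all }i,j. \tag{7}$$

It holds if all $p_{ij}\le1-c$. It also holds if both latent vectors are diverse. Indeed, $1/\kappa$ is the expected reciprocal of a 2-sample of $h$. If $\kappa\to1$ along a subsequence, this sample tends to 1 in probability, contradicting diversity. The same argument applies to $\kappa'$.

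### 5.1 Consequences of stability and similarity

**Lemma 8** *If HITS is stable, then $D\to\infty$.*

PROOF: Suppose that $D\le C$ along a subsequence, with $C$ a positive integer. With probability at least $1/2$ we have $\|W\|\le\Delta\le2C$. Take a set of $s=100C$ nodes, with normalized indicator $x$, and add all links inside it. The new matrix is $sxx^T+Z$ with $0\le Z\le W$, and it has norm at least $s$. Its HITS vector $v'$ thus satisfies $s\le s\,x^Tv'+2C$, so $\|v'-x\|\le1/5$. Two disjoint choices of the set give outputs at distance more than 1. One of them is at distance more than $1/2$ from $v$. □

The next two lemmas treat the cases $\bar\nu\to\infty$ and $\bar\nu=O(1)$.

**Lemma 9** *Suppose that HITS and INDEGREE are similar and $\bar\nu\to\infty$. Put $\bar\tau=\sum_j\hat a_j^2\tau_j$.*

*(a) If $\bar\tau=\Omega(\sigma^2)$, then independent 2-samples $X,X'$ of $a$ satisfy*

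$$(1-X'/X)\,(1-\kappa(X+X'))=o_P(1). \tag{8}$$

*In particular, $a$ is not diverse.*

*(b) If $\bar\tau=o(\sigma^2)$ and (7) holds, then $B=o(\sigma^2)$.*

PROOF: Let $L=\sigma+\sqrt D$, which tends to infinity, and let $\Lambda=\hat a^TQ\hat a=\sigma^2+\bar\tau\le L^2$. By (4), $\|v-\hat a\|=o_P(1)$, so $\lambda=(1+o_P(1))\|W\hat a\|$. Lemma 3 gives $\lambda^2=\Lambda+o_P(L^2)$. Since $\lambda^2\ge\Delta$, Lemma 2 gives $D\le\Lambda+o(L^2)$. Hence $L^2=O(\Lambda)$ and $\lambda^2=(1+o_P(1))\Lambda$.

(a) By (6), $\|W^TW\hat a-\Lambda\hat a\|=o_P(\Lambda)$. Take the inner product with the deterministic unit vector in the direction of $Q\hat a-\Lambda\hat a$, and use Lemma 3. We obtain
$$\sum_j\hat a_j^2(\tau_j-\bar\tau)^2=\|Q\hat a-\Lambda\hat a\|^2=o(\Lambda^2)=o(\bar\tau^2).$$
So the indices $j,k$ of the two samples satisfy $\tau_k/\tau_j\to1$ in probability. The left side of (8) equals $(\tau_j-\tau_k)/\nu_j$, and $\nu_j\ge\tau_j$. This proves (8).

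If three samples have pairwise ratios bounded away from 1, then (8) forces $\kappa(X+X')=1+o(1)$ for all three pairs, outside an event of probability $o(1)$. All three samples are then $(1+o(1))/(2\kappa)$, a contradiction. So $a$ is not diverse.

(b) Here $\lambda^2=(1+o_P(1))\sigma^2$. By Lemma 3,
$$\lambda^2\ge\|W^T\hat h\|^2=\sigma^2+\sum_i\hat h_i^2\tau'_i+o_P(\sigma^2).$$
Thus $cB\le\bar\tau+\sum_i\hat h_i^2\tau'_i=o(\sigma^2)$. □

**Lemma 10** *Suppose that HITS and INDEGREE are similar, $\bar\nu=O(1)$, $D\to\infty$, and (7) holds. Then, for $q=1,2$, the ratio of two independent $q$-samples of $h$ tends to 1 in probability.*

PROOF: Let $\Lambda=\max\{\|Q'\|,D\}\ge\sigma^2$. Lemmas 2 and 3 give $\lambda^2\ge(1-o_P(1))\Lambda$. The matrix $Q'$ has diagonal entries $\mu_i$ and off-diagonal entries $Q'_{ik}=\mu_i\bar\nu h_k/H$. Its row sums are therefore
$$g_i=\mathbb E(Wd)_i=\mu_i\big(1+\bar\nu(1-h_i/H)\big).$$

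We first count *private* authorities, meaning those of in-degree one. Choose $j$ with probability $a_j/A$. Then $\nu_j$ has mean $\bar\nu$, and $1-h_1a_j$ has mean $\tau'_1/\mu_1\ge c$. So, with probability at least $c/4$, both $\nu_j\le4\bar\nu/c$ and $1-h_1a_j\ge c/2$. For such $j$ we have $\Pr[d_j=0]\ge e^{-2\nu_j/c}=\Omega(1)$. Hence, uniformly in $i$, the expected number of private authorities adjacent to hub $i$ is at least $\sum_jp_{ij}\Pr[d_j=0]=\Omega(\mu_i)$.

Fix $\epsilon\in(0,1/2)$ and let $S=\{i:g_i\le(1-2\epsilon)\Lambda\}$. We claim that $\|h_S\|_1=o(H)$. If not, pass to a subsequence on which $\|h_S\|_1=\Omega(H)$. Let $y$ be the indicator vector of the private authorities adjacent to $S$, and let $Y=y^Td$ be their number. The entries of $y$ are independent and $\mathbb EY=\Omega(N)\to\infty$, so $Y=(1+o_P(1))\mathbb EY$. Also $\|y\|^2\le\|d\|^2=O_P(N)$, since $\mathbb E\|d\|^2\le N(1+\bar\nu)$. Applying (6) to $\hat d$ gives

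$$y^TW^TWd=\lambda^2(Y+o_P(N))\ge(1-o_P(1))\Lambda\,\mathbb EY. \tag{9}$$

On the other hand, if $i$ is the only neighbor of $j$, then $(W^TWd)_j=1+\sum_{k\ne j}W_{ik}d_k$. The last sum is independent of column $j$ and has mean at most $g_i$. So the nonnegative left side of (9) has mean at most $(1+(1-2\epsilon)\Lambda)\mathbb EY$. This contradicts Markov's inequality and proves the claim.

Letting $\epsilon\to0$ slowly, we obtain a set $U$ with $\|h_U\|_1=(1-o(1))H$ on which $g_i\ge(1-o(1))\Lambda$ uniformly. Every hub has $\mu_i\le\Lambda$, and those in $U$ have $\mu_i\ge g_i/(1+\bar\nu)=\Omega(\Lambda)$. Thus, for $q=1,2$, the index of a $q$-sample lies in $U$ with probability $1-o(1)$, and each element of $U$ has probability $O(1/|U|)$. Furthermore,
$$\Lambda|U|\ge\mathbf 1_U^TQ'\mathbf 1_U\ge\sum_{i\in U}(g_i-o(\Lambda)).$$
It follows that $g_i=(1+o(1))\Lambda$ for all but $o(|U|)$ elements of $U$. Finally, for $i\ne k$,
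$$|g_i-g_k|=|\mu_i-\mu_k|\,\big(1+\bar\nu(1-(h_i+h_k)/H)\big)\ge|\mu_i-\mu_k|.$$
Hence $\mu_i/\mu_k\to1$ in probability for the two sampled indices. □

**Theorem 2** *Let $h$ and $a$ be diverse, and suppose that $D\to\infty$, as is the case whenever HITS is stable. If HITS and INDEGREE are similar, then $B=o(\sigma^2)$ and $D\le(1+o(1))\sigma^2$.*

PROOF: Condition (7) holds. Lemma 10 excludes any subsequence on which $\bar\nu$ is bounded. Lemma 9(a) then excludes any subsequence on which $\bar\tau=\Omega(\sigma^2)$. Lemma 9(b) gives $B=o(\sigma^2)$, and Theorem 1(b) gives the bound on $D$. □

### 5.2 A characterization for all latent vectors

Without diversity, similarity can result from a numerical coincidence. Take $h_i=i/n$ and $a=(1,\frac12,0,\dots,0)$. The nonzero block of $W^TW/n$ converges to
$$\begin{pmatrix}1/2&1/6\\1/6&1/4\end{pmatrix},$$
whose principal eigenvector is proportional to $(1,\frac12)$. The algorithms are therefore similar, although $B=\Theta(\sigma^2)$. The following definition removes such coincidences.

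**Definition 3** *An $\epsilon$-perturbation of $(h,a)$ is a pair $h',a'\in[0,1]^n$ with $|h'-h|\le\epsilon h$ and $|a'-a|\le\epsilon a$. The class $\mathcal G^p_n(h,a)$ is* robust *if, for some constant $\epsilon>0$, HITS is stable and similar to INDEGREE on $\mathcal G^p_n(h',a')$ for every sequence of $\epsilon$-perturbations.*

**Lemma 11** *Fix $\epsilon\in(0,1/2]$ and $q\in\{1,2\}$. Let $\kappa\ge0$, and let $x\ge0$ be nonzero with $\max_jx_j^q\le(1-c)\sum_jx_j^q$. Then there is a vector $x'$, with $(1-\epsilon)x\le x'\le(1-\epsilon/2)x$, whose independent $q$-samples $X,X'$ satisfy*
$$\Pr\big[\,|1-X'/X|>\epsilon/64\ \text{ and }\ |1-\kappa(X+X')|>\epsilon/64\,\big]\ge c/32.$$

PROOF: Let $x'_j=t_jx_j$, where the $t_j$ are independent and uniform on $[1-\epsilon,1-\epsilon/2]$. Put $\eta=\epsilon/64$, and fix distinct $j,k$ in the support of $x$. The event $|1-x'_k/x'_j|\le\eta$ is empty unless $x_k/x_j\ge1/4$. The event $|1-\kappa(x'_j+x'_k)|\le\eta$ is empty unless $\kappa\max\{x_j,x_k\}\ge1/4$. So each event confines one multiplier, given the other, to an interval of length at most $8\eta$. Each therefore has probability at most $1/4$.

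Two indices drawn in proportion to $x_j^q$ are distinct with probability at least $c$. By averaging, for some choice of the $t_j$ they avoid both events with probability at least $c/2$. Sampling from $x'$ instead reduces the probability of each index by a factor of at most 4. □

**Theorem 3** *The class $\mathcal G_n^p(h,a)$ is robust if and only if there is a constant $c>0$ such that every subsequence has a further subsequence on which one of the following holds.*

1. *(Community) $B=o(\sigma^2)$ and $D\le(1-c)\sigma^2$.*
2. *(Dominant authority) $a_1/\|a\|\to1$, $\bar\nu\to\infty$ and $D^+\le(1-c)Ha_1$.*
3. *(Dominant hub) $h_1/H\to1$ and $HA\to\infty$.*

PROOF: For sufficiency, take $\epsilon$ small in terms of $c$. An $\epsilon$-perturbation changes $\sigma^2$ and $\nu_1$ by factors $1+O(\epsilon)$. By Lemma 2, the same holds for $D$ and $D^+$. It changes $B$, $\bar\nu$, $N$, $\sum_{j>1}a_j^2/a_1^2$ and $\sum_{i>1}h_i/h_1$ by bounded factors. Each condition therefore persists with $c/2$ in place of $c$. Theorem 1 and Lemmas 6 and 7 give stability and similarity on a further subsequence of every subsequence, and hence on the whole sequence.

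Conversely, suppose that the class is robust for some $\epsilon\le1/2$. By Lemma 8, $N\ge D\to\infty$, and the same holds for every $\epsilon$-perturbation. From any subsequence, extract one on which $\bar\nu$, $\hat a_1$ and $h_1/H$ have limits, possibly infinite. We verify one of the conditions with $c=\epsilon/2$.

*Case 1: $\bar\nu$ is bounded.* Suppose that $\lim h_1/H<1$. Apply Lemma 11 to $h$, with $q=1$ and with $0$ in place of $\kappa$. The class $(h',a)$ has link probabilities at most $1-\epsilon/2$, so it satisfies (7). Its value of $\bar\nu$ is bounded, and so it contradicts Lemma 10. Hence condition 3 holds.

*Case 2: $\bar\nu\to\infty$ and $\hat a_1\to1$.* Multiply $a_1$ by $1-\epsilon$. This lowers $D^+$ by at most one. Lemma 6, applied to the new class, gives $D^+\le(1-\epsilon+o(1))\nu_1$. Hence condition 2 holds.

*Case 3: $\bar\nu\to\infty$ and $\lim\hat a_1<1$.* Apply Lemma 11 to $a$, with $q=2$ and $\kappa=\|h\|^2/H$. The class $(h,a')$ satisfies (7), and it violates (8) along every subsequence. By the two parts of Lemma 9, it satisfies Assumption 1. Hence so does $(h,a)$. Now apply Theorem 1(b) and Lemma 2 to the class $((1-\epsilon)h,a)$. They give $(1-\epsilon)D\le(1+o(1))(1-\epsilon)^2\sigma^2$, so condition 1 holds. □

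## 6 Case studies

### 6.1 The Erdős–Rényi model

Here $h_i=a_i=\sqrt p$, so $\sigma=np$ and $B=2np$. The result of [10] requires $np=\omega(\sqrt n)$.

**Theorem 4** *Let $np\to\infty$ and $m_*=\sqrt{2\ln n/\ln\ln n}$. If $np\ge(1+c)m_*$, then HITS is stable and similar to INDEGREE. If $np\le(1-c)m_*$, then the algorithms are orthogonal.*

PROOF: Assumption 1 holds. If $np=\Theta(m_*)$ and $t>0$ is fixed, then a given degree is at least $t\ln n/\ln\ln n$ with probability $n^{-t/2+o(1)}$. A union bound and the independence of the in-degrees give $\Delta=(1+o_P(1))m_*^2$. By Lemma 2, $D=(1+o(1))m_*^2$. The same lemma shows that $D/p$, and hence $D/\sigma^2$, is nonincreasing in $p$. Theorem 1 therefore applies throughout both ranges. □

### 6.2 Power law graphs

Donato et al. consider hub values $h_i=\Theta(1)$ and Zipfian authority values $a_j=a_1j^{-1/(\alpha-1)}$, with $a_1$ constant. They prove similarity for $\alpha\ge3$ and leave smaller exponents open. Their range is best possible.

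**Theorem 5** *In this model, HITS and INDEGREE are not similar for any $1<\alpha<3$.*

PROOF: We have $\|a\|=\Theta(1)$. The first three entries thus each carry a constant share of $\|a\|^2$, so $a$ is diverse. Moreover $\sigma^2=\Theta(n)$ and $\bar\nu=H\|a\|^2/A=\Omega(\sqrt n)$. Since $a_2\le2^{-1/2}$, we have $\tau_2\ge\nu_2/4$, and so $\bar\tau=\Omega(\sigma^2)$. Similarity would contradict Lemma 9(a). □

Similarity can nevertheless occur below exponent 3, even with only $\Theta(n)$ links, when both degree sequences follow truncated power laws. Fix $\alpha,\beta\in(2,3)$ and $x,y>0$ with $x\le1/(\alpha-1)$, $y\le1/(\beta-1)$ and $x+y<1$. Consider a product class with
$$\nu_j=\Theta\big(\min\{n^x,(n/j)^{1/(\alpha-1)}\}\big),\qquad\mu_i=\Theta\big(\min\{n^y,(n/i)^{1/(\beta-1)}\}\big).$$
Here $N=\Theta(n)$, and the condition $x+y<1$ ensures that $p_{ij}=\mu_i\nu_j/N\le1$ for large $n$.

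**Theorem 6** *On this class, HITS and INDEGREE are similar if and only if*
$$\frac{\alpha-2}{3-\beta}<\frac yx<\frac{3-\alpha}{\beta-2}.$$
*In that case HITS is stable. The interval is nonempty exactly when $\alpha+\beta<5$.*

PROOF: For $k=2,3$, direct summation gives $\sum_j\nu_j^k=\Theta(n^{1+x(k+1-\alpha)})$, and similarly for $\mu$. Hence $\sigma^2=\Theta(n^{x(3-\alpha)+y(3-\beta)})$, while $B$ and $D$ are both $\Theta(n^{\max\{x,y\}})$.

Let $j_0=n^{1-x(\alpha-1)}$, and let $C$ be a large constant. Each of the three ranges $[C^kj_0,2C^kj_0]$, $k=0,1,2$, carries a constant share of $\|\nu\|^2$. Values in different ranges differ by a factor of at least 2. So $a$ is diverse, and likewise $h$.

By Theorems 1 and 2, similarity holds exactly when $x(3-\alpha)+y(3-\beta)>\max\{x,y\}$, and HITS is then stable. This inequality is the stated condition. Finally, $(3-\alpha)(3-\beta)-(\alpha-2)(\beta-2)=5-\alpha-\beta$. □

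For $\alpha=\beta$, the critical exponent is the value $5/2$ found in [8] for the top eigenvalue. The exponents $\alpha=2.1$ and $\beta=2.72$ measured on the Web [6] give the interval $5/14<y/x<5/4$.

## 7 Conclusions

We have found a sharp threshold for the similarity of HITS and INDEGREE on product graphs, and an exact description of the classes on which stability and similarity are robust. We have not analyzed the critical window $D=(1+o(1))\sigma^2$, nor listed all non-robust coincidences of the kind shown in Section 5.2. Our results concern weight vectors, and they do not address the question of rank similarity raised in [10].

## A Proof of Lemma 4

We assume the hypotheses of Lemma 4 throughout. Vertices with latent value zero are isolated, and we discard them. We establish two properties of the random bipartite graph $G$, and then deduce the lemma from them deterministically.

For a set $S$ of $s$ hubs and a set $T$ of $t$ authorities, let $e(S,T)$ be the number of edges between them.

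**Lemma 12** *With probability $1-o(1)$, the following hold for all $S,T$. For every real $k\ge2$,*

$$e(S,T)\le(k+1)(s+t)+\sqrt{st}\,\Big(\sqrt L+370L\big(\|x_S\|\|y_T\|+e^{-k}\big)\Big). \tag{10}$$

*If $\|x_S\|,\|y_T\|\le\delta$, then*

$$e(S,T)\le s+t+\sqrt{st}\,\big(\sqrt L+50L\sqrt\delta\big). \tag{11}$$

PROOF: For a bipartite graph $F$ with sides $S,T$, with $m$ edges and minimum degree at least two, put
$$\phi(F)=(50L\sqrt{st}/m)^m\,\|x_S\|^{m-2s}\|y_T\|^{m-2t}.$$
We bound the sum of $\Pr[F\subseteq G]/\phi(F)$ over all such $F$ with given $m,s,t$.

Counting pairings of half-edges shows that at most $m!/(\prod k_i!\prod l_j!)$ graphs have prescribed degrees $(k_i)_{i\in S}$ and $(l_j)_{j\in T}$. Each appears in $G$ with probability $L^m\prod x_i^{k_i}\prod y_j^{l_j}$. The multinomial theorem and Cauchy–Schwarz give
$$\sum_{k_i\ge2,\ \sum k_i=m}\ \prod_{i\in S}\frac{x_i^{k_i}}{k_i!}\le\frac{(\sqrt s\,\|x_S\|)^{m-2s}}{(m-2s)!}\prod_{i\in S}x_i^2.$$
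Divide by $\|x_S\|^{m-2s}$ and sum over $S$, using $\sum_{|S|=s}\prod_{i\in S}x_i^2\le1/s!$. Since $s\le m/2$, the result is at most
$$\frac{s^{m/2-s}}{s!\,(m-2s)!}=\frac{s^{m/2}}{m!}\binom m{2s}\frac{(2s)!}{s!\,s^s}\le\frac{s^{m/2}}{m!}\,2^{m+s}\le\frac{3^ms^{m/2}}{m!}.$$
The same bound holds on the authority side. As $m!\ge(m/e)^m$, the sum of $\Pr[F\subseteq G]/\phi(F)$ is at most $(9e/50)^m\le2^{-m}$.

Consequently, the probability that $G$ contains such an $F$ with $m\ge\sqrt L$ and $\phi(F)\le1$ is at most $\sum_{m\ge\sqrt L}m^22^{-m}=o(1)$. Assume that it contains none.

Given arbitrary $S,T$, repeatedly delete vertices of degree at most one from the induced subgraph. This removes at most $s+t$ edges. Let the remaining graph have $m$ edges and sides $S',T'$ of sizes $s',t'$. If $m\le\sqrt{Ls't'}$, both claims hold. Otherwise $m\ge\sqrt L$, and therefore

$$m\le50L\sqrt{st}\,\|x_{S'}\|^{1-2s'/m}\|y_{T'}\|^{1-2t'/m}. \tag{12}$$

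Both exponents are nonnegative. One of them is at least $1/2$ for large $n$, since $\min\{s',t'\}\le m/\sqrt L$. This proves (11).

For (10), we may assume that $m>k(s+t)$. Put $w=\|x_S\|\|y_T\|$. Then (12) gives $m\le50L\sqrt{st}\,w^{1-2/k}$. Considering the cases $w\ge e^{-k}$ and $w<e^{-k}$ shows that $w^{1-2/k}\le e^2(w+e^{-k})$. Finally, $50e^2<370$. □

**Lemma 13** *Fix $\gamma\in(0,1)$, let $r=\lceil\gamma L^2\rceil$, and call a vertex* heavy *if its degree in $G$ exceeds $r$. With probability $1-o(1)$, every vertex has fewer than $r$ heavy neighbors.*

PROOF: By symmetry it suffices to consider the neighbors of hubs. Put $\pi_j=\nu_j/N$ and $q=\sum_j\pi_j\Pr[d_j\ge r]$. Markov's inequality gives $q\le\bar\nu/r=o(1)$.

For a fixed hub $i$, the events $\{W_{ij}=1,\ d_j>r\}$ are independent over $j$. Their probabilities sum to at most $\sum_jp_{ij}\Pr[d_j\ge r]=\mu_iq$. As $\mu_i\le L^2$, the failure probability is at most

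$$\sum_i\frac{(\mu_iq)^r}{r!}\le N(eq/\gamma)^r. \tag{13}$$

Let $k=\lceil2L^2\rceil$. We claim that $Nq^{k/r}\le e^{O(L^2)}$. Given this, (13) is at most $e^{O(L^2)}q^{r-k/r}$. This tends to zero, because $k/r=O(1)$, $r\ge\gamma L^2$ and $q\to0$.

The claim is trivial if $N\le e^{L^2}$. Otherwise $h_i/H=\mu_i/N\le1/(2k)$ for all $i$, once $n$ is large. We can then greedily form $k$ disjoint groups of hubs, each with total hub value between $H/(2k)$ and $H/k$. Requiring a link from each group to $j$ gives
$$\Pr[d_j\ge k]\ge(1-e^{-\nu_j/(2k)})^k\ge(\nu_j/4k)^k,$$
where we used $\nu_j\le L^2$. The in-degrees are independent and $\Pr[\Delta\ge k]\le1/2$, so $\sum_j\Pr[d_j\ge k]\le\ln2$. Since $\pi_j\le L^2/N$, it follows that $\sum_j\pi_j(\nu_j/4k)^k\le L^2/N$. Now $\Pr[d_j\ge r]\le(e\nu_j/r)^r$ and Jensen's inequality yield
$$q\le(4ek/r)^r\sum_j\pi_j(\nu_j/4k)^r\le(4ek/r)^r(L^2/N)^{r/k}.$$
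Thus $Nq^{k/r}\le L^2(4ek/r)^k$, which proves the claim. □

PROOF OF LEMMA 4: Fix $\epsilon\in(0,1/10)$. Assume that $G$ satisfies Lemma 12, and Lemma 13 with $\gamma=\epsilon^4$. Take $I,J$ with $\|x_I\|,\|y_J\|\le\delta$, and let $\rho=\|W_{I,J}\|$. We show that, for large $n$ and uniformly in $I,J$,

$$\rho\ge\epsilon L\quad\Longrightarrow\quad\rho\le\sqrt\Delta+7\epsilon\rho. \tag{14}$$

Since $\Delta=O_P(L^2)$ and $\epsilon$ is arbitrary, this suffices.

Suppose that $\rho\ge\epsilon L$. Some component of the subgraph induced by $I\cup J$ has top eigenvalue $\rho$. Let $z$ be its positive unit eigenvector. Then $\rho=2\sum z_uz_w$, where the sum is over the edges of the component. The eigenvalue equation gives $z_u\le\rho z_w$ for adjacent $u,w$. For $\ell\in\mathbb Z$, define
$$V_\ell=\{u:2^\ell\le z_u<2^{\ell+1}\},\qquad b_\ell=4^\ell|V_\ell|,\qquad\omega_\ell^2=\|x_{I\cap V_\ell}\|^2+\|y_{J\cap V_\ell}\|^2.$$
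Then $\sum b_\ell\le1$ and $\sum\omega_\ell^2\le2\delta^2$.

An edge between $V_\ell$ and $V_{\ell+g}$, where $g\ge0$, has *gap* $g$. Every gap satisfies $2^g<2\rho$. Let $K\ge e^2$ be a constant to be chosen, and put $g_0=\lfloor\log_2(\rho/K)\rfloor$. Call an edge *steep* if its gap exceeds $g_0$. The endpoint of a steep edge with the larger value of $z$ is a *parent* of the other endpoint. We divide the edges into three types.

*Edges that are not steep.* For $0\le g\le g_0$, put $k_g=\ln K+g_0-g$. Apply (10), with $k=k_g$, to the hubs of $V_\ell$ and the authorities of $V_{\ell+g}$, and again with the roles exchanged. Each of these edges has $z_uz_w\le4\cdot2^{2\ell+g}$. Their contribution to $\rho$ is therefore at most an absolute constant times
$$k_g2^g(b_\ell+b_{\ell+g})+\sqrt{b_\ell b_{\ell+g}}\,\big(\sqrt L+L\omega_\ell\omega_{\ell+g}+Le^{-k_g}\big).$$
Sum over $\ell$ and $g$, using $\sum_\ell\sqrt{b_\ell b_{\ell+g}}\le1$ and $(\sum_\ell\sqrt{b_\ell}\,\omega_\ell)^2\le2\delta^2$. The total is
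$$O\Big(\frac{\rho\ln K}K+\sqrt L\ln\rho+L\delta^2+\frac LK\Big).$$
Since $\rho\ge\epsilon L$, we can fix $K=K(\epsilon)$ so that this is at most $\epsilon\rho$ for large $n$.

*Steep edges whose lower endpoint has at least two parents.* Steep gaps satisfy $\rho/K<2^g<2\rho$, so they take at most $\log_2K+2$ values. Let $c_\ell$ be the sum of $b_{\ell+g}$ over these values. Then $\sum_\ell c_\ell\le\log_2K+2$.

Let $T$ be the set of authorities in $V_\ell$ with at least two parents, and let $S$ be the set of their parents. Let $m$ be the number of edges joining vertices of $T$ to their parents. Then $|T|\le m/2$ and $|S|\le c_\ell4^{-\ell}K^2/\rho^2$. By (11),
$$m\le2|S|+o(L)\sqrt{|S||V_\ell|}.$$
Each of these edges has $z_uz_w\le4^{\ell+1}\rho$. Their products therefore sum to at most $8K^2c_\ell/\rho+o(L)K\sqrt{b_\ell c_\ell}$. The same bound holds for the hubs in $V_\ell$. Summing over $\ell$ gives a contribution of $o(L)$, which is at most $\epsilon\rho$ for large $n$.

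*Steep edges whose lower endpoint has one parent.* Let $U$ be the set of vertices $w$ with exactly one parent $f(w)$. If $U'\subseteq U$ and $f$ is at most $k$-to-one on $U'$, then Cauchy–Schwarz gives

$$2\sum_{w\in U'}z_wz_{f(w)}\le2\sqrt k\,\|z_{U'}\|\,\|z_{f(U')}\|. \tag{15}$$

Split $U$ into three parts.

- Where $f(w)$ is not heavy, we may take $k=r$, so (15) is at most $2\sqrt r$.
- Where $w$ and $f(w)$ are both heavy, Lemma 13 again allows $k=r$, so (15) is at most $2\sqrt r$.
- Where $f(w)$ is heavy and $w$ is not, we take $k=\Delta$. Here $U'$ and $f(U')$ are disjoint, so $2\|z_{U'}\|\|z_{f(U')}\|\le1$, and (15) is at most $\sqrt\Delta$.

The third type thus contributes at most $\sqrt\Delta+4\sqrt r\le\sqrt\Delta+5\epsilon^2L\le\sqrt\Delta+5\epsilon\rho$. Adding the contributions of the three types gives (14). □
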